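# The Price of a Memoryless Channel in Source-Channel Matching for Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kourtellaris, Stavrou and Charalambous matched the binary symmetric Markov source BSMS($p$) to a channel that remembers its last output. We ask how much of this survives when the channel is memoryless, has a single-letter cost and has no feedback, but may otherwise be designed freely. Consider a finite Markov source with positive transition probabilities and Hamming distortion. In the limit of small distortion, the best such channel has $\ell$ times the distortion of the nonanticipative bound at equal capacity, where $\ell$ is a coupling constant of the chain. For the BSMS($p$) with $0<p<1/2$ we have $\ell=1/(2p)$, and matching fails by a positive margin at every distortion $0<D<1/2$. We also show that sufficiently weak memory gives no gain at all: the least capacity equals the rate distortion function of the IID source with the same marginal. For the BSMS($p$) this holds when $1-2p\le D/3$. For all sufficiently small $D$ we find the exact threshold on $1-2p$, which is asymptotic to $D\ln(1/D)$.

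## I. Introduction

This paper concerns zero-delay Joint Source-Channel Coding (JSCC) of a Markov source, with one channel use per source symbol. A channel is matched at distortion $D$ if it carries the source at that distortion and its capacity equals the nonanticipative Rate Distortion Function (RDF) $R^{na}(D)$ [1], [2]. This is the least capacity allowed by data processing.

An IID source can be matched to a memoryless channel, namely its own test channel with a suitable cost [3]. Kourtellaris, Stavrou and Charalambous [1] matched the BSMS($p$) to a binary state symmetric channel. Their code uses no feedback. Their channel, however, is a memoryless channel from $A_i\oplus B_{i-1}$ to $B_i\oplus B_{i-1}$, where $A_i$ and $B_i$ are its input and output, so it has a feedback loop built in. The natural improvement of [1] would be to remove this loop and return to the channel model of [3].

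Earlier results do not decide whether this is possible, for two reasons. i) The converse $R^{na}(D)\le C$ of [1], [4] also holds with feedback, so it cannot detect the absence of feedback. ii) The theory of real-time coding fixes the channel, whereas here a converse must cover all channels at once. This applies to the structural results of [5]–[7], to uncoded transmission over symmetric channels [5], and to the optimality conditions for symbol-by-symbol filtering [8]. Channel design is studied in [9], but for finite-state channels with feedback.

Let $R^{ml}(D)$ be the infimum of the capacities of memoryless channels, with single-letter cost, that carry the source at distortion $D$ without delay or feedback. We prove the following.

1) For a finite chain with positive transitions, entropy rate $H$ and Hamming distortion,
$$H-R^{ml}(D)\sim \ell^{-1}\big(H-R^{na}(D)\big)\qquad(D\to0).$$
Here $\ell$ measures how long an error must propagate. It is unbounded even among binary sources.

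2) For finite alphabets and any distortion level above the minimum, $R^{ml}$ equals the RDF of the IID source whenever the memory is weak enough.

3) For the BSMS($p$), $R^{ml}(D)>R^{na}(D)$ for all $p,D\in(0,1/2)$. For small $D$ we determine exactly which $p$ give the equality in 2).

To our knowledge, these are the first lower bounds beyond $R^{na}$ that hold over all memoryless channels.

## II. Symbol-by-Symbol Codes Without Feedback

Logarithms are natural, $h$ is the binary entropy, and $\mathbb D$ is relative entropy. We write $x^i=(x_1,\dots,x_i)$, and $\langle\cdot\rangle$ for the average over $i=1,\dots,n$.

**Definition II.1.** (Source) The source is a stationary Markov chain on a finite set $\mathcal X$, $|\mathcal X|\ge2$, with transition matrix $T(x'|x)$, marginal $\pi>0$ and entropy rate $H$. The symbol $X_0$ precedes the start of transmission. The reproduction alphabet $\mathcal Y$ is finite. The distortion $\rho:\mathcal X\times\mathcal Y\to[0,\infty)$ is Hamming distortion unless stated otherwise.

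**Definition II.2.** (Channel) A memoryless channel is a kernel $W(db|a)$ between Polish spaces, used independently at each time, with a cost $\gamma(a)\ge0$. Its capacity is $C(\kappa)=\sup\{I(A;B):\mathbb E\gamma(A)\le\kappa\}$.

**Definition II.3.** (Code) An $(n,D,\kappa)$ code consists of maps $A_i=a_i(X^i,\Xi)$ and $Y_i=y_i(B^i,\Xi)$ with $\langle\mathbb E\rho(X_i,Y_i)\rangle\le D$ and $\langle\mathbb E\gamma(A_i)\rangle\le\kappa$. The shared randomness $\Xi$ is independent of the source and the channel noise.

Both ends may thus be randomized and have unlimited memory.

**Definition II.4.** (Least Capacity) $R^{ml}(D)$ is the infimum of $C(\kappa)$ over all $W,\gamma,\kappa,n$ for which an $(n,D,\kappa)$ code exists.

## III. The Memoryless-Channel RDF

We first remove the channel from the problem. A *scheme* consists of a length $n$, a probability measure $Q$ on a Polish space, probability densities $t_i(\cdot|x^i)$ with respect to $Q$, and decoders $y_i(b^i)$. Given $X^n$, the outputs $B_i$ are independent with laws $P_i=t_i(\cdot|X^i)Q$. Put
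$$\bar I=\langle\mathbb E\,\mathbb D(P_i\|Q)\rangle,\qquad \bar D=\langle\mathbb E\rho(X_i,Y_i)\rangle .$$
We only consider schemes with $\bar I<\infty$. Two facts will be used often:

- Given $X^{i-1}$, the block $B^{i-1}$ is independent of $(X_i,\dots,X_n,B_i)$.
- Repeating a scheme changes neither $\bar I$ nor $\bar D$.

**Lemma III.1.** (a) If $\varphi$ is convex and nonincreasing, and $\bar I\ge\varphi(\bar D)$ for all schemes, then $R^{ml}\ge\varphi$. (b) Every scheme satisfies $R^{ml}(\bar D)\le\bar I$.

*Proof.* (a) Given a code, let $A$ have the time-averaged input law and let $Q$ be the corresponding output law. Then $\mathbb E\,\mathbb D(W(\cdot|A)\|Q)=I(A;B)\le C(\kappa)$. Condition on $\Xi$ and apply Jensen's inequality.

(b) Take the laws $t_i(\cdot|x^i)Q$ as the rows of a channel. As in [3], give each row the cost $\mathbb D(\cdot\|Q)$. Then $C(\kappa)\le\kappa$. ∎

Let $R_1(D)$ be the RDF of the IID source with law $\pi$. Taking $n=1$ in (b) gives $R^{ml}\le R_1$.

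Fix $D>D_{\min}=\sum_x\pi(x)\min_y\rho(x,y)$. By the dual formula for the RDF [10, Sec. 2.5], there are $s\ge0$ and $\lambda(x)>0$ such that $r(x,y)=\lambda(x)e^{-s\rho(x,y)}$ satisfies
$$\sum_x\pi(x)r(x,y)\le1\quad\forall y,\qquad R_1(D)=\sum_x\pi(x)\ln\lambda(x)-sD.\tag{1}$$
Let $\psi(t,r)=t\ln(t/r)-t+r$, and note that $\psi(t,r)\ge(\sqrt t-\sqrt r)^2$. For a scheme define
$$r_i(b)=\exp\mathbb E\big[\ln r(X_i,y_i(B^{i-1},b))\,\big|\,X^i\big],$$
$$\Delta_i=\mathbb E\int\psi(t_i,r_i)\,dQ,\qquad G_i=\mathbb E\int r_i\,dQ-1 .$$
Since there is no feedback, $\mathbb E\int t_i\ln r_i\,dQ=\mathbb E\ln r(X_i,Y_i)$. Hence
$$\bar I+s(\bar D-D)-R_1(D)=\langle\Delta_i-G_i\rangle .$$
By Lemma III.1,
$$\sum_iG_i\le\sum_i\Delta_i\ \text{ for all schemes}\quad\Longrightarrow\quad R^{ml}(D)=R_1(D).\tag{2}$$

Next we define the constant that governs small distortion.

**Definition III.2.** (Coupling Constant) Let $U_1,U_2,\dots$ be IID uniform on $[0,1]$. A *rule* started at $x$ generates $Z_0=x$ and $Z_j=f_j(Z_0,\dots,Z_{j-1},U_j)$, where $f_j(z_0,\dots,z_{j-1},U_j)$ has law $T(\cdot|z_{j-1})$ for every history. Let
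$$\ell_k=\inf\ \sum_{j=0}^k\mathbb P(Z_j\ne Z'_j),\qquad \ell=\sup_k\ell_k .$$
The infimum is over pairs of rules that start at distinct states and are driven by the same $U_j$.

Neither chain sees the other, so this is a sequential form of correlated sampling [11].

Suppose $\tau=\min T(x'|x)>0$. The standard Doeblin coupling [12] gives a map $\Gamma(z,u)$ such that $\Gamma(z,U_1)\sim T(\cdot|z)$ and $\Gamma(z,u)$ does not depend on $z$ for $u\le\tau$. Therefore
$$\min_{x\ne x'}\sum_{j\ge0}\|T^j(\cdot|x)-T^j(\cdot|x')\|_{TV}\le\ell\le1/\tau.\tag{3}$$
In particular, $\ell>1$ whenever the rows of $T$ are distinct.

## IV. Coding Theorems

### A. Small Distortion

**Theorem IV.1.** Suppose all entries of $T$ are positive and the distortion is Hamming. As $D\to0$,
$$H-R^{ml}(D)\sim\frac1\ell\,D\ln\frac1D,\qquad H-R^{na}(D)\sim D\ln\frac1D .$$
Consequently $\inf\{D':R^{ml}(D')\le R^{na}(D)\}\sim\ell D$.

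The reason is that an error saves about $\ln(1/D)$ nats only if neither end suspects it. Such an error then propagates, much as a loss of synchronization does in a variable-length code [13].

*Proof.* The statement about $R^{na}$ is standard. Fano's inequality gives $R^{na}(D)\ge H-h(D)-D\ln|\mathcal X|$. Conversely, the memoryless symmetric test channel has $H(Y^n|X^n)\ge nh(D)$ and
$$H(Y^n)\le-\mathbb E\ln P_{X^n}(Y^n)\le nH+2nD\ln(1/\tau)+O(1).$$
The last assertion of the theorem follows from the first two by monotonicity. It remains to treat $R^{ml}$.

*Converse.* Fix $k\ge1$ and $0<\eta<1/(3k)$. Implied constants depend only on $T,k,\eta$. Let $\bar P_i=\mathbb E[P_i|X^{i-1}]$ and $J_i=\mathbb E\,\mathbb D(\bar P_i\|Q)$. The chain rule gives $\mathbb E\,\mathbb D(P_i\|Q)=J_i+I(X_i;B^i|X^{i-1})$, so
$$H-\bar I+\langle J_i\rangle\le\langle H(X_i|X^{i-1},B^i)\rangle.\tag{4}$$
In particular, $\bar D=0$ implies $\bar I\ge H$.

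Consider a scheme with $\bar I\le H$ and small $\bar D=D>0$, and put $L=\ln(1/D)$. By repeating the scheme we may assume $k/n\le D$. Fano's inequality and (4) give $\langle J_i\rangle=O(DL)$.

We generate the process with the output drawn first. At time $j$, draw a fresh $\tilde B_j\sim Q$. Obtain $B_j\sim\bar P_j$ from it by a maximal coupling. Then draw $X_j$ from its conditional law given $(X^{j-1},B_j)$. This yields the correct joint law, and
$$X_j=f_j(X^{j-1},U_j),$$
where the IID variables $U_j$ consist of $\tilde B_j$ and the auxiliary randomness. Each $U_j$ can be generated from a uniform variable. Hence, for every history $x^i$, the maps $f_{i+1},\dots,f_{i+k}$ form a rule started at $x_i$.

For $i\le n-k$, let $Z(x^i)\in\mathcal X^k$ be the path that this rule produces from $U_{i+1},\dots,U_{i+k}$. Let $\tilde Y(b^i)\in\mathcal X^k$ be the decoder's next $k$ outputs when $b^i$ is followed by $\tilde B_{i+1},\dots,\tilde B_{i+k}$. Define
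$$\alpha_i(x^i)=\mathbb P\big(B_j\ne\tilde B_j\text{ for some }i<j\le i+k\,\big|\,X^i=x^i\big),$$
$$\zeta_i(b^i)=\min_{\tilde x^i:\ \tilde x_i=y_i(b^i)}\mathbb P\big(Z(\tilde x^i)\ne\tilde Y(b^i)\big).$$
Pinsker's inequality gives $\mathbb E\alpha_i(X^i)^2\le k\sum_{j=i+1}^{i+k}J_j$. If $X_i=Y_i$, the choice $\tilde x^i=X^i$ gives
$$\zeta_i(B^i)\le\alpha_i(X^i)+\mathbb P\big(X_j\ne Y_j\text{ for some }i<j\le i+k\,\big|\,X^i,B^i\big).$$

Call time $i$ *bad* if any of the following holds:

- $i>n-k$;
- $\alpha_i(X^{i-1},x)>\eta$ for some $x\in\mathcal X$;
- $\zeta_i(B^i)>2\eta$;
- an error occurred at one of the times $i-k,\dots,i-1$.

Badness is a function of $(X^{i-1},B^i)$. The second event has probability at most $\mathbb P(\alpha_i(X^i)>\eta)/\tau$. Markov's inequality and the two preceding bounds therefore give $\langle\mathbb P(i\text{ bad})\rangle=O(DL)$.

Condition on a value $(x^i,b^i)$ for which $i$ is not bad and $x_i\ne y_i(b^i)$. The source continues along $Z(x^i)$. With probability at least $1-3\eta$, the reproduction continues along $Z(\tilde x^i)$, where $\tilde x^i$ attains $\zeta_i(b^i)$. These two rules start at distinct states. Hence the expected number of errors in $[i,i+k]$ is at least $\ell_k-3k\eta$. The windows belonging to distinct such times are disjoint, so
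$$D^\circ:=\langle\mathbb P(X_i\ne Y_i,\ i\text{ not bad})\rangle\le\frac{D}{\ell_k-3k\eta}.$$

Now apply Fano's inequality separately at bad and at other times. Use the bound $h(u)\le u\ln(1/c)+c$, with $c=1/L$ at bad times and $c=D$ otherwise. By (4),
$$H-\bar I\le D^\circ L+D\ln L+O(D)\le\frac{DL}{\ell_k-3k\eta}+O(D\ln L).$$
Thus, for every $c>1/\ell$, all schemes with sufficiently small $\bar D$ satisfy $H-\bar I\le c\bar D\ln(1/\bar D)$. For a large constant $K$, all schemes then satisfy $\bar I\ge H-c\bar D\ln(1/\bar D)-K\bar D$. Lemma III.1(a) completes the converse.

*Achievability.* Fix $\eta>0$. Take two rules of large length $k'$, started at $x\ne x'$, with at most $\ell+\eta/2$ expected disagreements. At some time $k\le k'$ they disagree with probability $O(1/k')$. Stop them at time $k$ and continue both with $\Gamma$. For large $k'$, the expected total number of disagreements is at most $\ell+\eta$.

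Fix $N>k+1$ and call the multiples of $N$ *marked*. Define maps $f_i(z^{i-1},u)$ as follows. The map $f_1$ samples from $\pi$. During the $k$ steps after a marked time at which the state is $x$ or $x'$, follow the corresponding rule. In all other cases use $\Gamma(z_{i-1},u)$.

Let $Q$ be uniform on $[0,1]$, and let the decoder be $Y_i=f_i(Y^{i-1},B_i)$. Let $P_i$ be uniform on the cell $\{u:f_i(X^{i-1},u)=X_i\}$, with one exception. At a marked time with $X_i=x$, move mass $\xi$ to the cell of $x'$, spread uniformly.

For $i\ge2$, the divergence $\mathbb D(P_i\|Q)$ equals $-\ln T(X_i|X_{i-1})$, and the exception lowers it by at least $\xi\ln(\tau/\xi)$. Hence
$$\limsup_{n\to\infty}\bar I\le H-\frac{\pi(x)\,\xi}{N}\ln\frac\tau\xi .$$

At unmarked times, $B_i$ is uniform and independent of the past, and $X_i=f_i(X^{i-1},B_i)$. Source and reproduction are thus driven by the same noise. Suppose they agree just before a marked time. They then agree for the whole period unless the output falls in the wrong cell, in which case they start from $(x,x')$.

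Let $q$ be the largest probability of disagreement just before a marked time. Each period ends with $N-k-1$ steps of $\Gamma$, so $q\le(q+\xi)(1-\tau)^{N-k-1}$. For large $N$, not depending on $\xi$, this gives $Nq\le\eta\pi(x)\xi$. Therefore
$$\bar D\le\frac{\pi(x)\,\xi}{N}(\ell+2\eta).$$
Choose $\xi$ so that the right side equals $D$, and apply Lemma III.1(b). Finally let $D\to0$ and then $\eta\to0$. ∎

### B. Weak Memory

We measure the memory of the source by
$$\theta=\max_x\sum_{x'}|T(x'|x)-\pi(x')|.$$
Let $[r_-,r_+]\subset(0,\infty)$ contain all values of $r(x,y)$, and hence all values of $r_i$.

The next lemma is in the spirit of Witsenhausen's agreement bound [14]. When the $\Delta_i$ are small, a decoder variable that the encoder can predict says little about the source.

**Lemma IV.2.** Suppose $K,J\ge0$ satisfy
$$|t-1|-Kt+\theta K\le J\,\psi(t,r)\qquad\forall\,t\ge0,\ r\in[r_-,r_+].\tag{5}$$
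Let $\phi_y:\mathcal X\to\mathbb R$, $y\in\mathcal Y$, have $\pi$-mean zero and satisfy $\|\phi_y-\phi_{y'}\|_\infty\le1$. Let $V\in\mathcal Y$ be a randomized function of $B^j$, and let $\hat V\in\mathcal Y$ be a function of $X^j$. Then
$$\mathbb E\phi_V(X_j)\le K\,\mathbb P(V\ne\hat V)+J\sum_{i=1}^j\theta^{j-i}\Delta_i .$$

*Proof.* We use induction on $j$. For $j=0$ the left side vanishes.

For $j\ge1$, obtain $V'$ from $V$ by replacing $B_j$ with an independent draw from $Q$. Let $g(b)$ be the probability, given $X^j$, that $V\ne\hat V$ when $B_j$ is set to $b$. Since $\int(t_j-1)\,dQ=0$, we may center at $\phi_{\hat V}(X_j)$. By (5),
$$\begin{aligned}\mathbb E\phi_V(X_j)-\mathbb E\phi_{V'}(X_j)&\le\mathbb E\int|t_j-1|\,g\,dQ\\&\le K\,\mathbb P(V\ne\hat V)-\theta K\,\mathbb P(V'\ne\hat V)+J\Delta_j .\end{aligned}$$

Given $X^{j-1}$, the variable $V'$ is independent of $X_j$. Hence $\mathbb E\phi_{V'}(X_j)=\mathbb E(T\phi_{V'})(X_{j-1})$. Moreover, the most likely value $\hat V'$ of $V'$ given $X^{j-1}$ satisfies $\mathbb P(V'\ne\hat V')\le\mathbb P(V'\ne\hat V)$.

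If $\theta=0$, then $T\phi_y=0$ and we are done. Otherwise the functions $T\phi_y/\theta$ satisfy the hypotheses, and we apply the induction hypothesis to $V'$ and $\hat V'$. ∎

**Theorem IV.3.** Fix $\pi$, an arbitrary distortion $\rho$, and $D>D_{\min}$. There is $\theta_0>0$ such that every stationary Markov source with marginal $\pi$ and $\theta\le\theta_0$ has $R^{ml}(D)=R_1(D)$.

*Proof.* We may assume that $s>0$, since otherwise $R_1(D)=0$. We may also assume that the columns of $\rho$ are distinct.

Take $K=1+4/r_-$ and $J=24/r_-$. If $\theta K\le1$, the left side of (5) is at most $2-4t/r_-$. This is positive only for $t<r_-/2$, where $\psi(t,r)\ge r_-/12$. So (5) holds.

Fix $i$ and $b$. Let $V=y_i(B^{i-1},b)$, and let $\hat V$ be its most likely value given $X^{i-1}$. Strong convexity of the exponential gives
$$r_i(b)\le\mathbb E[r(X_i,V)|X^i]-\tfrac12r_-s^2\operatorname{Var}\big(\rho(X_i,V)\,\big|\,X^i\big).$$
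For $\theta\le\min\pi$ we have $T(x'|x)\ge\pi(x')/2$. Since the columns of $\rho$ are distinct, the subtracted term has mean at least $c\,\mathbb P(V\ne\hat V)$, with $c>0$ depending only on $\pi,\rho,D$.

Put $\phi_y(x)=\sum_{x'}(T(x'|x)-\pi(x'))\,r(x',y)$. These functions have $\pi$-mean zero, and $\|\phi_y-\phi_{y'}\|_\infty\le\theta r_+$. By (1), $\mathbb Er(X_i,V)\le1+\mathbb E\phi_V(X_{i-1})$. Lemma IV.2 now gives
$$\mathbb Er_i(b)-1\le(\theta r_+K-c)\,\mathbb P(V\ne\hat V)+\theta r_+J\sum_{j<i}\theta^{i-1-j}\Delta_j .$$
For small $\theta$ we have $\theta r_+K\le c$ and $\theta r_+J\le1-\theta$. Integrate over $b$, sum over $i$, and use (2). ∎

## V. Symbol-by-Symbol JSCC of the BSMS($p$) via Memoryless Channels

Let $\mathcal X=\mathcal Y=\{\pm1\}$, with flip probability $0<p\le1/2$ and $0<D<1/2$. The case $p>1/2$ reduces to this one by negating every second symbol at both ends. Here $\theta=1-2p$. Put
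$$\delta=1-2D=\tanh\beta,\qquad p*D=p(1-D)+(1-p)D .$$
Then $R_1(D)=\ln2-h(D)=\beta\delta-\ln\cosh\beta$. By [1], [4], $R^{na}(D)=h(p*D)-h(D)$.

### A. Loss Relative to the Matched Channel

**Corollary V.1.** For the BSMS($p$), $\ell=1/(2p)$. Thus, at the capacity of the matched channel of [1], the least distortion over memoryless channels is $(1+o(1))D/(2p)$ as $D\to0$ with $p$ fixed.

*Proof.* The lower bound in (3) is $\sum_j\theta^j=1/(2p)$. It is attained because $\Gamma(z,u)$ can be made independent of $z$ for $u\le2p$. ∎

A channel with three outputs is already optimal in this limit. One output, $\circ$, tells the decoder to repeat its last reproduction. If $X_i=X_{i-1}$, the channel emits $\circ$ with probability $\theta/(1-p)$. In all other cases it emits $X_i$, flipped with probability $D$. With $Q(\circ)=\theta$ and $Q(\pm1)=p$, Lemma III.1(b) gives $R^{ml}(D)\le h(p)-2p\,h(D)$.

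The loss is not confined to small $D$.

**Theorem V.2.** For all $p,D\in(0,1/2)$, $R^{ml}(D)>R^{na}(D)$.

*Proof.* Let $f(q)=h(p*q)-h(q)$. Then $f''\ge4(1-\theta^2)$ and $f'(D)<0$. For a scheme put $u_i=\mathbb E[X_i|B^i]$, $u_0=0$, and $q_i=(1-|u_i|)/2$. Let $K_i$ and $M_i$ be the laws of $B_i$ given $(X_i,B^{i-1})$ and given $B^{i-1}$, respectively. The chain rule gives
$$\mathbb E\,\mathbb D(P_i\|Q)=\mathbb E\big[\mathbb D(P_i\|K_i)+\mathbb D(M_i\|Q)+h(p*q_{i-1})-h(q_i)\big].$$
Since $\mathbb Eq_i\le\mathbb P(X_i\ne Y_i)$ and $h(p*q_0)\ge h(p*q_n)$,
$$\bar I-f(D)-f'(D)(\bar D-D)\ge\Big\langle\mathbb E\big[\mathbb D(P_i\|K_i)+\mathbb D(M_i\|Q)+2(1-\theta^2)(q_i-D)^2\big]\Big\rangle.\tag{6}$$
By Lemma III.1(a), it suffices to show that the left side is bounded away from zero over all schemes.

Suppose it is not. After repeating each scheme three times, we find a sequence of schemes and indices $i$ along which the terms of (6) at times $i-2,i-1,i$ tend to zero. Write $\approx$ when a difference tends to zero in probability along this sequence. At these three times,
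$$|u_j|\approx\delta,\qquad\|P_j-K_j\|_1\approx0,\qquad\|M_j-Q\|_1\approx0 .$$
Put $v_j=\int u_j\,dM_j=\theta u_{j-1}$. Bayes' rule reads
$$\frac{dK_j}{dM_j}=\frac{1+X_ju_j}{1+X_jv_j}.\tag{7}$$

If $|u|=\delta\ge|v|$, then $|u-v|=\delta-uv/\delta$. Hence $\int|u_i-v_i|\,dM_i\approx\delta(1-\theta^2)$, and (7) gives
$$(1+\theta X_iu_{i-1})\,\|P_i-Q\|_1\approx\delta(1-\theta^2).$$
The quantity $\|P_i-Q\|_1$ is a function of $X^i$. So $u_{i-1}$ is asymptotically a function of $X^i$, and $\operatorname{Var}(u_{i-1}|X^n,B^{i-2})\approx0$.

On the other hand, this is the variance of $u_{i-1}$ under $P_{i-1}$, which is asymptotically its variance under $K_{i-1}$. By (7), with $x=X_{i-1}$ and $v=v_{i-1}$, the latter is asymptotically
$$\delta^2-\Big(\frac{v+x\delta^2}{1+xv}\Big)^2=\frac{(1-\delta^2)(\delta^2-v^2)}{(1+xv)^2}.$$
This stays away from zero because $v^2\approx\theta^2\delta^2$, a contradiction. ∎

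### B. When Source Memory Gives No Gain

In (1) we may take $r(x,y)=1+\delta xy=e^{\beta xy}/\cosh\beta$. Define
$$m_i(b)=\mathbb E[y_i(B^{i-1},b)|X^{i-1}],\qquad\omega(z)=1+\delta z-\frac{e^{\beta z}}{\cosh\beta},$$
$$\Omega(z)=(1-p)\,\omega(z)+p\,\omega(-z).$$
The functions $\omega$ and $\Omega$ are concave on $[-1,1]$ and vanish at $\pm1$. Hence
$$\Omega(z)\ge\omega(0)(1-|z|),\qquad\omega(0)=1-1/\cosh\beta.\tag{8}$$
We have $r_i(b)=e^{\beta X_im_i(b)}/\cosh\beta\in[1-\delta,1+\delta]$ and $G_1=0$. For $i\ge2$, with $z=X_{i-1}m_i(b)$,
$$\mathbb E[r_i(b)|X^{i-1}]=1+\theta\delta z-\Omega(z)=\frac{\cosh\beta z+\theta\sinh\beta z}{\cosh\beta}.\tag{9}$$

**Proposition V.3.** If $1-2p\le D/3$, then $R^{ml}(D)=\ln2-h(D)$. Thus the binary symmetric channel, used uncoded, is optimal among all memoryless channels.

*Proof.* Put $\theta_0=D/3$ and $k=\omega(0)/\delta=\tanh(\beta/2)$, and let
$$K=k/\theta_0,\qquad J=(1-\theta_0)/(2\theta_0\delta).$$
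Suppose (5) holds at $\theta_0$, and hence for all $\theta\le\theta_0$. Apply Lemma IV.2 with $\phi_y(x)=xy/2$, $V=y_i(B^{i-1},b)$ and $\hat V=\operatorname{sgn}m_i(b)$, where $\operatorname{sgn}0=1$. By (8) and (9),
$$G_i\le(1-\theta_0)\sum_{j<i}\theta_0^{\,i-1-j}\Delta_j ,$$
so (2) applies.

It remains to check (5). For $a>-1$,
$$\min_t\,[\psi(t,r)+at]=r(1-e^{-a})\ge\frac{ra}{1+a}.$$
It therefore suffices to show, for $\sigma=\pm1$ and $a=(K-\sigma)/J$, that
$$(k-\sigma)(1+a)\le r(K-\sigma)\qquad\forall\,r\in[1-\delta,1+\delta].$$
We use $\delta=2k/(1+k^2)$ and $\theta_0=(1-k)^2/(6+6k^2)\le1/6$. These give $a\ge-2\delta/5$, $K\ge6k$ and $(1-\delta)K=6k$.

For $\sigma=-1$, the inequality at $r=1-\delta$ rearranges to
$$\frac{2\theta_0(1+k)^2}{1-\theta_0}\le\frac{(1-k)(3-k)}2 .$$
This holds because the left side is at most $\frac45(1-k)^2$.

For $\sigma=1$, the inequality is trivial if $K\ge1$. Otherwise,
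$$(1+\delta)(1-K)\le1+\delta-6k\le1-k-2\delta/5\le(1-k)(1+a).\qquad∎$$

### C. The Exact Threshold

Define
$$\theta^*(D)=\frac{\cosh\beta-\cosh\beta\delta}{\sinh\beta\delta}.$$
Since $\beta-\beta\delta=2\beta D$, we have $\theta^*(D)\sim D\ln(1/D)$ as $D\to0$.

**Theorem V.4.** There is an absolute constant $D_0>0$ such that, for $0<D\le D_0$,
$$R^{ml}(D)=\ln2-h(D)\quad\Longleftrightarrow\quad1-2p\le\theta^*(D).$$
The implication from left to right holds for all $D\in(0,1/2)$.

*Proof of necessity.* Use the outputs $\{+1,-1,\circ\}$ as above, with $Q(\circ)=\eta$ small and $Q(\pm1)=(1-\eta)/2$. Put $a_\pm=\eta e^{\pm\beta\delta}/\cosh\beta$. At time 1, emit $X_1$ flipped with probability $D$. Afterwards, if $X_iX_{i-1}=\pm1$, emit $\circ$ with probability $a_\pm$. Otherwise emit $X_i$ flipped with probability $D_\pm$, where
$$D_+=D,\qquad D_-=D-\frac{a_-\delta}{1-a_-}.$$
By induction, $\mathbb P(Y_i\ne X_i|X^n)=D$.

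Since $R_1'(D)=-2\beta$, the divergences in the two cases are
$$a_\pm\ln\frac{a_\pm}\eta+(1-a_\pm)\Big[\ln\frac{1-a_\pm}{1-\eta}+R_1(D_\pm)\Big]=R_1(D)+\eta-a_\pm+O(\eta^2).$$
Averaging and letting $n\to\infty$ gives
$$R^{ml}(D)\le R_1(D)-\eta\,(\theta-\theta^*)\frac{\sinh\beta\delta}{\cosh\beta}+O(\eta^2).$$
If $\theta>\theta^*$, this is below $R_1(D)$ for small $\eta$.

*Proof of sufficiency.* We verify (2). By (9), the condition $\theta\le\theta^*$ is equivalent to
$$\theta\delta^2\le\Omega(\delta).\tag{10}$$
We take $D$ small throughout, and $\lesssim$ hides absolute constants. As $D\to0$ we have, uniformly in $\theta\le\theta^*$,
$$\theta^2/D\to0,\qquad p\to\tfrac12,\qquad\omega(0)\to1,\qquad\Omega(\delta)\to0 .$$
Since $r_i\le2$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Big(\int|t_i-r_i|\,dQ\Big)^2\le6\Delta_i.\tag{11}$$

Steps 1 and 2 write $G_{i+1}$ as a nonpositive main term plus two remainders. Steps 3–5 show that the remainders are negligible.

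Fix $1\le i<n$. Write $b$ for the output at time $i$ and $c$ for the output at time $i+1$. Define
$$\phi_c(b)=\mathbb E[y_{i+1}(B^{i-1},b,c)|X^{i-1}],\qquad m_c=m_{i+1}(c)=\int\phi_ct_i\,dQ,$$
$$v_c=\operatorname{sgn}m_c,\qquad\chi_c=\frac{1-v_c\phi_c}2,$$
$$g_c=\int\chi_ct_i\,dQ=\frac{1-|m_c|}2,\qquad g_c'=\int_{\{t_i\ge1\}}\chi_ct_i\,dQ .$$
Thus $v_c$ is the encoder's best guess of the decoder's response to $c$, and $g_c$ is the probability that this guess is wrong.

Let $\Phi(b)$, $\bar m$, $\bar v$ and $N$ be the averages over $c\sim Q$ of $\phi_c(b)$, $m_c$, $v_c$ and $\Omega(X_im_c)$, respectively. By (9),
$$G_{i+1}=\theta\delta\,\mathbb E[X_i\bar m]-\mathbb EN .$$

*Step 1: splitting $1-t_i$.* Let
$$\nu_0=(1-t_i)_+-\Big(1-\frac{t_i}{2D}\Big)_+ .$$
Then $0\le\nu_0\le\min\{\delta,\ \delta t_i/(2D)\}$, and $\nu_0=0$ where $t_i\ge1$. Let $\tilde t$ be $t_i$ clipped to $[1-\delta,1+\delta]$. Then $\nu_0\le(1+\delta-\tilde t)/2$ and $|t_i-\tilde t|\le|t_i-r_i|$. Hence
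$$\int\nu_0\,dQ\le\frac\delta2+\frac12\int|t_i-r_i|\,dQ .$$

Multiply $\nu_0$ by the largest factor in $[0,1]$ that makes its integral at most $\delta/2$, and call the result $\nu$. Put $\varepsilon=(1-t_i)_+-\nu\in[0,1]$. Then
$$\varepsilon\le\Big(1-\frac{t_i}{2D}\Big)_++\int|t_i-r_i|\,dQ .$$
Since $r_i\ge2D$, the square of the first term is at most $2\psi(t_i,r_i)/D$. With (11),
$$\mathbb E\int\varepsilon^2\,dQ\lesssim\Delta_i/D.\tag{12}$$

Define
$$M_c=2X_iv_c\int\big(\nu-(t_i-1)_+\big)\chi_c\,dQ .$$
Since $\nu-(t_i-1)_+=1-t_i-\varepsilon$ and $2v_c\chi_c=v_c-\phi_c$,
$$\int M_c\,Q(dc)=X_i\Big(\bar m-\int\Phi\,dQ-\int\varepsilon\,(\bar v-\Phi)\,dQ\Big).\tag{13}$$

*Step 2: the main term.* Put $L_{i+1}(c)=\Omega(X_im_c)-\theta\delta M_c$. It is bounded by an absolute constant. We claim that
$$L_{i+1}(c)\ge g_c',\qquad L_{i+1}(c)\ge\Omega(X_im_c)-\theta.\tag{14}$$

If $X_iv_c=-1$, then $M_c\le2g_c\le1$, and both claims follow from (8).

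If $X_iv_c=1$, put $g^\circ=\min\{g_c-g_c',D\}$. The pointwise and integral bounds on $\nu$ give $M_c\le\delta g^\circ/D\le1$, which proves the second claim. The function $w(g)=\Omega(1-2g)$ is concave with $w(0)=0$. By (10),
$$\theta\delta M_c\le w(D)\,g^\circ/D\le w(g^\circ).$$
Since $g^\circ\le D$ and $g_c\le1/2$, the chord slope of $w$ on $[g^\circ,g_c]$ is at least its chord slope on $[D,1/2]$, which tends to 2. Hence
$$L_{i+1}(c)\ge w(g_c)-w(g^\circ)\ge g_c-g^\circ\ge g_c' .$$

Set $L_1=0$, $\Lambda_j=\mathbb E\int L_j\,dQ\ge0$ and $S_j=\Delta_j+\Lambda_j$. The function $\Phi$ depends on the source only through $X^{i-1}$. So (13) gives
$$G_{i+1}=-\Lambda_{i+1}+\theta\delta\,\mathbb E\Big[X_i\int\varepsilon\,(\bar v-\Phi)\,dQ\Big]+\theta^2\delta\,\mathbb E\Big[X_{i-1}\int\Phi\,dQ\Big].\tag{15}$$

*Step 3: a change of measure.* For every $j\ge1$ and every function $f$ of $(X^{j-1},b)$ with values in $[0,1]$,
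$$\mathbb E\int f\,dQ\le3\,\mathbb E\int_{\{t_j\ge1\}}f\,dQ+60S_j.\tag{16}$$

To prove this, consider the event $X_j=\operatorname{sgn}m_j(b)$. Given $X^{j-1}$, it has probability at least $1/3$. On this event $r_j(b)=e^{\beta|m_j(b)|}/\cosh\beta$, and there are two cases.

- If $r_j(b)\ge3/2$, then $t_j(b)\ge1$ or $\psi(t_j(b),r_j(b))\ge1/20$.
- If $r_j(b)<3/2$, then $j\ge2$ and $\mathbb E[r_j(b)|X^{j-1}]\le\frac32(1-p)+1/\cosh\beta\le0.8$. By (9) and (14), $L_j(b)\ge0.2-2\theta\ge0.1$.

The indicator of the event is therefore at most $1\{t_j\ge1\}+20\psi(t_j,r_j)+10L_j$. Multiplying by $f$ and integrating proves (16).

*Step 4: the first remainder.* Let $U=\mathbb E[\bar m^2+\bar v^2+\int\Phi^2\,dQ]$. We have
$$\int r_{i+1}\,dQ-1=\delta X_{i+1}\bar m-\int\omega(X_{i+1}m_c)\,Q(dc),$$
and $0\le\omega(\pm z)\le3\Omega(z)$. So (11) gives $\mathbb E\bar m^2\lesssim\Delta_{i+1}+\mathbb EN^2$. By (8), $|\bar v-\bar m|\le2N$. By (14),
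$$\mathbb E\int_{\{t_i\ge1\}}|\Phi-\bar v|\,dQ\le2\,\mathbb E\int g_c'\,Q(dc)\le2\Lambda_{i+1}.$$
Apply (16) at time $i$ to $f=\Phi^2$, and use $\Phi^2\le\bar v^2+2|\Phi-\bar v|$. Altogether,
$$U\lesssim S_i+S_{i+1}+\mathbb EN^2 .$$

On the other hand, $N=\int L_{i+1}\,dQ+\theta\delta\int M_c\,Q(dc)$. By (13), $\mathbb EN^2\lesssim\Lambda_{i+1}+\theta^2U$. Since $\theta$ is small, it follows that $U\lesssim S_i+S_{i+1}$. By (12) and the Cauchy–Schwarz inequality, the second term of (15) is
$$\lesssim\frac{\theta}{\sqrt D}\,(S_i+S_{i+1}).\tag{17}$$

*Step 5: the second remainder.* For $0\le j\le i-1$, let $F_j(B^j)$ be the average of $y_{i+1}$ over its arguments $j+1,\dots,i+1$, each drawn independently from $Q$. Put $\bar F_j=\mathbb E[F_j|X^j]$ and $a_j=\mathbb E|F_j-\bar F_j|$. The expectation in the last term of (15) equals $\mathbb E[X_{i-1}F_{i-1}]$.

A $\pm1$ variable with mean $\phi_c$ has mean absolute deviation $1-\phi_c^2\le4\chi_c$. Applying (16) at time $i$ to $f=\int(1-\phi_c^2)\,Q(dc)$, and then (14), gives
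$$a_{i-1}\lesssim S_i+S_{i+1}.$$

For $1\le j\le i-1$, let
$$\zeta_j(b)=\mathbb E\big[\,|F_j(B^{j-1},b)-\bar F_j|\;\big|\;X^j\big]\le2,$$
so that $a_j=\mathbb E\int\zeta_jt_j\,dQ$. The mean absolute deviation of $F_j(B^{j-1},b)$ given $X^{j-1}$ is at most $\min\{1,2\zeta_j(b)\}$. Applying (16) to it gives
$$a_{j-1}\le6a_j+60S_j .$$

For $r\ge2D$ we have $|t-1|\le t/D+1\{t<D\}\le(t+6\psi(t,r))/D$. Centering at $\bar F_j$ therefore gives
$$\mathbb E[X_jF_j]-\theta\,\mathbb E[X_{j-1}F_{j-1}]\le\mathbb E\int|t_j-1|\,\zeta_j\,dQ\le\frac{a_j+12\Delta_j}{D}.$$
Since $\mathbb E[X_0F_0]=0$, iterating the two recursions yields
$$\mathbb E[X_{i-1}F_{i-1}]\lesssim\frac1D\sum_{l=0}^{i-2}(6\theta)^l\sum_{j=i-1-l}^{i+1}S_j.\tag{18}$$

Finally, sum (15) over $i$ and use (17) and (18). For an absolute constant $K$,
$$\sum_iG_i\le-\sum_i\Lambda_i+K\Big(\frac\theta{\sqrt D}+\frac{\theta^2}D\Big)\sum_i(\Delta_i+\Lambda_i).$$
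For small $D$ the coefficient of the last sum is at most 1. Hence $\sum_iG_i\le\sum_i\Delta_i$, and (2) completes the proof. ∎

The restriction to small $D$ cannot be dropped. Send every second symbol over a binary symmetric channel and hold the output for two steps. As $D\to1/2$, this scheme has $\bar I\sim\delta^2/(1+\theta)^2$, while $R_1(D)\sim\delta^2/2$. It therefore beats $R_1$ for any fixed $\theta>\sqrt2-1$, although $\theta^*(D)\to1/2$.

## VI. Conclusions

The matching of [1] cannot be carried over to memoryless channels with single-letter cost and no feedback, for any $p,D\in(0,1/2)$. For finite chains with positive transitions, the loss at small Hamming distortion is asymptotically the factor $\ell$, which equals $1/(2p)$ for the BSMS($p$). When the memory is weak enough, the entire gain $R_1-R^{na}$ is lost, and for the BSMS($p$) at small $D$ this happens exactly when $1-2p\le\theta^*(D)$.

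We have not computed $D_0$. The threshold for larger $D$ remains open, as does the value of $R^{ml}$ outside the regimes treated here.

## References

[1] C. Kourtellaris, P. A. Stavrou and C. D. Charalambous, "Source-channel matching for sources with memory," arXiv:1310.3085, 2013.

[2] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Probl. Peredachi Inf.*, vol. 9, no. 3, 1973.

[3] M. Gastpar, B. Rimoldi and M. Vetterli, "To code, or not to code: lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, no. 5, 2003.

[4] P. A. Stavrou, C. K. Kourtellaris and C. D. Charalambous, "Information nonanticipative rate distortion function and its applications," arXiv:1405.1593, 2014.

[5] J. C. Walrand and P. Varaiya, "Optimal causal coding-decoding problems," *IEEE Trans. Inf. Theory*, vol. 29, no. 6, 1983.

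[6] D. Teneketzis, "On the structure of optimal real-time encoders and decoders in noisy communication," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

[7] R. G. Wood, T. Linder and S. Yüksel, "Optimal zero delay coding of Markov sources: stationary and finite memory codes," arXiv:1606.09135, 2016.

[8] E. Ordentlich and T. Weissman, "On the optimality of symbol-by-symbol filtering and denoising," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, 2006.

[9] L. R. Varshney, "Inverse design of finite-state channels by dynamic measure matching," arXiv:2611.02400, 2026.

[10] T. Berger, *Rate Distortion Theory: A Mathematical Basis for Data Compression*. Prentice-Hall, 1971.

[11] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest and M. Sudan, "Optimality of correlated sampling strategies," *Theory of Computing*, vol. 16, 2020.

[12] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

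[13] J. C. Maxted and J. P. Robinson, "Error recovery for variable length codes," *IEEE Trans. Inf. Theory*, vol. 31, no. 6, 1985.

[14] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, 1975.
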